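# The Optimality of Gaussian Elimination among Triple-Operation Algorithms for the Single-Source Problem on a Complete Network

Claude

*Autonomous unpublished manuscript*

## *Abstract*

Shortest-path algorithms which consist of a sequence of triple-operations fixed in advance are considered in the case where only part of the shortest-distance matrix is wanted. Nakamori and Iri showed that the whole matrix of a complete $n$-node network costs exactly $n(n-1)(n-2)$ operations. It is shown here that one row costs exactly a third of this number, and that one entry costs exactly $(n-2)^2$ operations fewer than one row. Both values are attained by Gaussian elimination. The cost of an arbitrary submatrix is determined to within $O(n^2)$. The lower bounds rest on an inequality for words which contain a family of paths as subsequences. For any network whose source is adjacent to every other node, the row of the source is shown to cost at least the number of directed triangles, with equality if and only if the network is chordal.

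## 1. *Introduction*

In many uses of shortest paths, distances are wanted only from a few nodes, or only between two nodes. It is natural to ask how much work can then be saved in comparison with the all-shortest-path problem.

M. Nakamori and M. Iri [1] studied the algorithms that are fixed sequences of triple-operations. They proved the Warshall-Floyd method optimal for a complete network by observing that each of the $n(n-1)(n-2)$ triple-operations is indispensable. For a single source this argument gives only $(n-1)(n-2)$, because the Bellman-Ford method [2] uses no more different operations than that, repeating each of them many times. Gaussian elimination [3], on the other hand, uses about $n^3/3$ operations once each. An algorithm may mix the two devices in any proportion. The present paper shows that, on a complete network, no such algorithm saves even one operation over elimination.

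In §2 the problem and the methods are described. In §3 we prove that every directed triangle on which an algorithm does not operate must be paid for by a repetition elsewhere. This yields the exact complexity of one row, of one entry and of any set of rows for a complete network, and the leading term for every submatrix. In particular, asking for fewer distances improves the bound of [1] by a factor of at most $3+O(1/n)$, and this factor is attained. In §4 incomplete networks are treated, among them the tree-structured, cascade and star networks of [1].

The closest earlier lower bounds concern algorithms which change only the row of the source. For these, D. Eppstein [4] proved the bound $(\frac16-o(1))n^3$. J. Hu and L. Kozma [5] raised it to $(\frac12-o(1))n^3$, which matches the method of J. Y. Yen [6]. Their arguments do not apply when other rows may be changed, and elimination in fact goes below the latter bound. Our proof follows [4] in tracking the paths that are completed last. Its averaging over orderings of the nodes is adapted from the recent proof of the Erdős-Sós conjecture, due to GPT-6 Astra (see [7]), and from the extension of that proof to tight trees in hypergraphs [8].

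## 2. *Algorithms for Prescribed Nodes*

Let $G$ be a network with node set $N=\{1,\dots,n\}$ and without loops or parallel branches. A branch between $i$ and $j$ gives two *arcs* $ij$ and $ji$, with real *spans* $d_{ij}$ and $d_{ji}$. We put $d_{ii}=0$, and $d_{ij}=\infty$ for distinct nonadjacent nodes.

A *path* of length $r\ge1$ is a sequence of $r+1$ nodes in which consecutive nodes are adjacent. It is *elementary* if its nodes are distinct, and its span is the sum of the spans of its arcs. The matrix $(d_{ij})$ is a *distance matrix* if no closed path has negative span. The shortest distance from $i$ to $j$ is written $d^\infty_{ij}$.

An array $(y_{ij})$ initially holds the distance matrix. The *triple-operation* $\langle i\,k\,j\rangle$, with *pivot* $k$, is the assignment

$$y_{ij}:=\min(y_{ij},\,y_{ik}+y_{kj}).$$

It has no effect when two of $i,k,j$ coincide, so we take them to be distinct. They need not be adjacent. An *algorithm* is a finite sequence of triple-operations, chosen independently of the spans. Its terms are called *steps* and are numbered $1,2,\dots$ in order of execution. Its *complexity* is the number of steps.

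Let $S,T\subseteq N$. An algorithm is *valid for* $(S,T)$ if, for every distance matrix on $G$, it ends with $y_{st}=d^\infty_{st}$ for all $s\in S$ and $t\in T$. We denote the least complexity of such an algorithm by $C_G(S,T)$, or by $C_n(S,T)$ if $G$ is complete. We write $s$ for $\{s\}$, and put

$$(m)_2=m(m-1),\qquad (m)_3=m(m-1)(m-2).$$

Thus [1] gives $C_n(N,N)=(n)_3$. Replacing every $\langle i\,k\,j\rangle$ by its *mirror image* $\langle j\,k\,i\rangle$ shows that $C_G(S,T)=C_G(T,S)$.

The following algorithms are classical. In the last two, $V$ is a set of nodes and $s\notin V$.

*Bellman-Ford method* [2]:

```
repeat n-2 times
  for all distinct k, j in N-{s} do <s k j>
```

*Elimination* $E(V)$ ([3]; the operator $\Gamma_4^F$ of [1], applied to $V$):

```
for k in V, in increasing order, do
  for all distinct i, j in V with i > k and j > k do <i k j>
```

*Substitution* $R(s,V)$ [3]:

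```
for k in V, in increasing order, do
  for all j in V with j > k do <s k j>;
for k in V, in decreasing order, do
  for all j in V with j < k do <s k j>
```

If $|V|=m$, then $E(V)$ has complexity $\frac13(m)_3$ and $R(s,V)$ has complexity $(m)_2$. By *Gaussian elimination* for the source $s$ we mean $E(V)$ followed by $R(s,V)$, where $V=N-\{s\}$. Its complexity is

$$\tfrac13(n-1)_3+(n-1)_2=\tfrac13(n)_3. \tag{2.1}$$

## 3. *Path-Sets and Lower Bounds*

3.1. *Validity of an algorithm.* We first restate the criterion of [1] for prescribed nodes. Every path of length 1 is said to be *formed* at step 0. A path is *formed* at step $z\ge1$ if that step is $\langle i\,k\,j\rangle$ and the path is the concatenation of a path from $i$ to $k$ and a path from $k$ to $j$, both formed at earlier steps. By induction, $y_{ij}$ $(i\ne j)$ is always the least span of the paths from $i$ to $j$ formed so far, or $\infty$ if there are none.

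*Theorem 1* (cf. [1, Theorem 2]). *An algorithm is valid for $(S,T)$ if and only if it forms every elementary path from a node of $S$ to a node of $T$.*

*Proof:* The condition is sufficient, since a finite shortest distance between distinct nodes is attained by an elementary path. Conversely, given an elementary path $p$, assign span 1 to its branches and span $n$ to all other branches, in both directions. Then $p$ is the only shortest path from its first node to its last. ■

Another induction on the steps gives the following *splicing rule*, which is the link-product rule of [1]. Suppose that $\tau'$ forms $(u_0,\dots,u_r)$, and that $\tau$ forms a path $p_i$ from $u_{i-1}$ to $u_i$ for each $i$. Then $\tau$ followed by $\tau'$ forms the concatenation of $p_1,\dots,p_r$.

3.2. *Paths formed by elimination.* We call an elementary path a *valley* if all its inner nodes are smaller than both its ends. The next theorem is the usual justification of elimination. We include the proof because it is used again in §4.

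*Theorem 2.* (a) *$E(V)$ forms every valley in $V$.*

(b) *Suppose that all valleys in $V$ have been formed, together with a path $q$ from $s\notin V$ to $v_1\in V$. Then a subsequent execution of $R(s,V)$ forms the concatenation of $q$ with every elementary path $(v_1,\dots,v_r)$ in $V$.*

*Proof:* (a) We show by induction on $k$ that a valley with largest inner node $k$ is formed by a step with pivot $k$. If its ends are $i$ and $j$, then $k$ divides it into two valleys whose inner nodes are smaller than $k$. These have been formed earlier, and $\langle i\,k\,j\rangle$ joins them.

(b) Let $v_l$ be the largest of $v_1,\dots,v_r$. Mark $v_i$ if $i\le l$ and it exceeds all earlier $v$'s, or if $i\ge l$ and it exceeds all later $v$'s. The marked nodes increase from $v_1$ to $v_l$ and then decrease to $v_r$. The subpath between two consecutive marked nodes $k,j$ is a valley. The corresponding operations $\langle s\,k\,j\rangle$ occur in $R(s,V)$ in their order along the path, so they append these valleys to $q$ one after another. ■

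3.3. *Words containing all free paths.* Let $H$ be a network with node set $V$. A *turn* is an elementary path $(a,b,c)$ of length 2. A *triangle* is a closed path $(a,b,c,a)$, taken up to cyclic rotation, so that three mutually adjacent nodes carry two triangles. This triangle has the turns $(a,b,c)$, $(b,c,a)$ and $(c,a,b)$. A turn belongs to at most one triangle. We denote the number of arcs of $H$ by $e(H)$ and the number of triangles by $\Delta(H)$.

Let an arbitrary set of turns be declared *free*. A triangle is *free* if its three turns are free. A path is *free* if it is elementary and every three consecutive nodes on it make a free turn. In particular, every arc is a free path. A word whose letters are arcs *contains* a path if the arcs of the path, in order, are a subsequence of the word, not necessarily a contiguous one.

*Theorem 3. Let $H$ have $h$ free triangles. A word $w$ which contains every free path has length at least $e(H)+h$. The inequality is strict if $H$ has a chordless cycle of length at least 4 whose turns, in one direction, are all free.*

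*Proof:* Every arc occurs in $w$, so we may assume that $m=|V|\ge3$.

For a free path $p$, let $\ell(p)$ be the length of the shortest prefix of $w$ which contains $p$. The letter in position $\ell(p)$ is the last arc of $p$. For an arc $bc$ and a set $X\subseteq V-\{b,c\}$, define

$$f(bc,X)=\max\{\ell(p)\;:\;p\text{ is free, ends with }bc,\text{ and has all its other nodes in }X\}.$$

The arc $bc$ itself is such a path. The number $f(bc,X)$ is a position of the letter $bc$ in $w$, and it does not decrease when $X$ grows.

If $(a,b,c)$ is a free turn and $X\subseteq V-\{a,b,c\}$, then

$$f(bc,X\cup\{a\})>f(ab,X). \tag{3.1}$$

Indeed, let $p$ attain $f(ab,X)$. It avoids $c$, so appending $c$ gives a free path $p'$. This path is admissible for the left-hand side, and $\ell(p')>\ell(p)$.

For any turn $(a,b,c)$, call a set $X\subseteq V-\{a,b,c\}$ *critical* if $f(bc,X\cup\{a\})>f(bc,X)$. Put

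$$\varphi(a,b,c)=\sum_{X\text{ critical}}\mu(X),\qquad \mu(X)=\frac{|X|!\,(m-3-|X|)!}{(m-2)!}.$$

The weights $\mu$ are those of L. S. Shapley [9]. The number $\mu(X)$ is the probability that, in a uniformly random ordering of $V-\{b,c\}$, the nodes preceding $a$ are exactly those of $X$. Hence the weights of all subsets of $V-\{a,b,c\}$ add up to 1.

Fix an arc $bc$, and let it occur $w_{bc}$ times in $w$. Starting from $X=\emptyset$, add the nodes of $V-\{b,c\}$ to $X$ one at a time in random order. The value $f(bc,X)$ moves forward through positions of the letter $bc$, so it increases at most $w_{bc}-1$ times. For a turn $(a,b,c)$, the probability that it increases when $a$ is added is $\varphi(a,b,c)$. Taking expectations and summing over all arcs, we obtain

$$\sum_{\text{turns}}\varphi(a,b,c)\le |w|-e(H). \tag{3.2}$$

Now fix a free triangle and a set $X$ avoiding its three nodes. Name the triangle $(a,b,c,a)$ in such a way that $f(ab,X)$ is the largest of $f(ab,X)$, $f(bc,X)$ and $f(ca,X)$. By (3.1),

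$$f(bc,X\cup\{a\})>f(ab,X)\ge f(bc,X).$$

Thus every such $X$ is critical for at least one turn of the triangle. Its weight $\mu(X)$ is the same for all three turns, and therefore

$$\varphi(a,b,c)+\varphi(b,c,a)+\varphi(c,a,b)\ge1. \tag{3.3}$$

Different triangles have different turns, so (3.2) and (3.3) give $|w|\ge e(H)+h$.

Finally, suppose that there is a cycle as in the last assertion. Among its arcs in the given direction choose $ab$ with the largest $f(ab,\emptyset)$, and let $bc$ be the next arc. By (3.1) the empty set is critical for $(a,b,c)$, so $\varphi(a,b,c)>0$. This turn belongs to no triangle, because $a$ and $c$ are not adjacent. Hence the left-hand side of (3.2) exceeds $h$. ■

3.4. *Optimality for one source and for one pair.* Let $\tau$ be an algorithm for $G$, and let $H$ be the subnetwork induced on a set $V\subseteq N$. From now on, a turn $(a,b,c)$ of $H$ is declared free if $\langle a\,b\,c\rangle$ does not occur in $\tau$, and $h$ denotes the number of free triangles of $H$. Each of the other triangles has a turn which does occur. Hence

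$$\text{at least }\Delta(H)-h\text{ steps of }\tau\text{ are turns of triangles of }H. \tag{3.4}$$

The next theorem recovers the missing $h$ steps.

*Theorem 4. Let $s\notin V$ be adjacent to every node of $V$.*

(a) *If $\tau$ is valid for $(s,V)$, then at least $e(H)+h$ of its steps have the form $\langle s\,a\,b\rangle$ with $a,b\in V$.*

(b) *Let $t\notin V\cup\{s\}$ also be adjacent to every node of $V$. If $\tau$ is valid for $(s,t)$, then at least $e(H)+h$ of its steps have the form $\langle s\,a\,b\rangle$ or $\langle a\,b\,t\rangle$ with $a,b\in V$.*

*Both inequalities are strict if $H$ has a cycle as in Theorem 3.*

*Proof:* No free path of length greater than 1 is formed by $\tau$. For a shortest such path would be formed from two single arcs, by an operation which is a free turn.

Let $(v_1,\dots,v_r)$ be a free path. By the preceding remark, $(s,v_1,\dots,v_i)$ with $i\ge2$ can be formed only with the pivot $v_{i-1}$. It follows by induction that, if it is formed, then

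$$\langle s\,v_1\,v_2\rangle,\ \langle s\,v_2\,v_3\rangle,\ \dots,\ \langle s\,v_{i-1}\,v_i\rangle$$

occur in $\tau$ in this order. Let $w_1$ be the word obtained by writing $ab$ for each step $\langle s\,a\,b\rangle$ with $ab$ an arc of $H$, in order of execution. In case (a), Theorem 1 now shows that $w_1$ contains every free path, and Theorem 3 applies.

In case (b), let $w_2$ be obtained in the same way from the steps $\langle a\,b\,t\rangle$, but in *reverse* order of execution. By symmetry, if $(v_i,\dots,v_r,t)$ is formed, then the arcs $v_iv_{i+1},\dots,v_{r-1}v_r$ are a subsequence of $w_2$. By Theorem 1 the path $(s,v_1,\dots,v_r,t)$ is formed, with some pivot $v_i$. So the arcs of the free path before $v_i$ are a subsequence of $w_1$, and those after $v_i$ are a subsequence of $w_2$. Thus $w_1w_2$ contains every free path, and Theorem 3 applies again. ■

*Theorem 5. For a complete network with $n\ge3$ nodes, and distinct nodes $s$ and $t$,*

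$$C_n(s,N)=\frac{n(n-1)(n-2)}3,\qquad C_n(s,t)=\frac{n(n-1)(n-2)}3-(n-2)^2 .$$

*Proof:* Take $V=N-\{s\}$. By (3.4) and Theorem 4(a), an algorithm valid for $(s,N)$ has at least

$$\left[\tfrac13(n-1)_3-h\right]+\left[(n-1)_2+h\right]=\tfrac13(n)_3$$

steps. Gaussian elimination is valid by Theorems 1 and 2, and it attains this number by (2.1).

For one pair take $V=N-\{s,t\}$. The $n-2$ operations $\langle s\,v\,t\rangle$ must all occur, by Theorem 1. With (3.4) and Theorem 4(b) this gives at least

$$\tfrac13(n-2)_3+(n-2)_2+(n-2)=\tfrac13(n)_3-(n-2)^2$$

steps. This number is attained by $E(V)$, followed by $R(s,V)$ and then by all the $\langle s\,v\,t\rangle$. That algorithm is valid by Theorems 1 and 2. ■

*Remark 1.* Even an optimal algorithm may have free triangles. Fix $v\ne s$ and let $V'=N-\{s,v\}$. Execute $E(V')$ and $R(s,V')$, then all $\langle s\,k\,v\rangle$, then all $\langle s\,v\,j\rangle$, and finally $R(s,V')$ once more. This is valid for $(s,N)$ by Theorem 2, and it has

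$$\tfrac13(n-2)_3+2(n-2)_2+2(n-2)=\tfrac13(n)_3$$

steps. All $(n-2)_2$ triangles which pass through $v$ and avoid $s$ are free. Hence the coefficient of $h$ in Theorem 3 cannot be raised.

*Remark 2.* For symmetric spans one may keep $y_{ij}$ and $y_{ji}$ in one cell, and count an operation together with its mirror image as one step. One row of a complete network then costs exactly $\binom{n-1}3+(n-1)_2$ steps. The upper bound holds because the cost of $E(V)$ is halved. For the lower bound, write each step as two ordinary ones. The result is valid for $(s,N)$, since the matrices in the proof of Theorem 1 are symmetric. If $g$ three-node subsets of $N-\{s\}$ carry no step, then $h=2g$. Each original step yields at most one $\langle s\,a\,b\rangle$, so Theorem 4(a) gives at least $\binom{n-1}3-g+(n-1)_2+2g$ original steps.

The count of one turn per triangle in (3.4) is the elementary bound for destroying the cycles of a de Bruijn graph (cf. [10]). V. V. Klyuyev and N. I. Kokovkin-Shcherbak [11] proved Gaussian elimination optimal for linear equations among methods that operate on whole rows and columns. Their result does not give Theorem 5, since an algorithm such as Bellman-Ford relies on the absence of negative closed paths and does not solve general linear equations.

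3.5. *Several sources and targets.* Put

$$V=N-S,\quad A=S-T,\quad K=S\cap T,\qquad \sigma=|S|,\quad\theta=|T|,\quad\alpha=|A|.$$

On a complete network consider the following algorithm.

(i) Execute $E(V)$, then $R(s,V)$ for each $s\in S$, then all $\langle s\,v\,s'\rangle$ with $s,s'\in S$ and $v\in V$.

(ii) Execute $E(A)$, then the mirror image of $R(t,A)$ for each $t\in T$, then all $\langle k\,a\,t\rangle$ with $k\in K$, $a\in A$ and $t\in T$.

(iii) For each $k\in K$ in turn, execute all $\langle s\,k\,t\rangle$ with $s\in S$ and $t\in T$.

By Theorem 2, stage (i) forms every elementary path which starts in $S$ and has no inner node in $S$. By the mirror image of Theorem 2, stage (ii) by itself forms every elementary path from $S$ to $T$ whose inner nodes all lie in $A$. By the splicing rule, the two stages together form every elementary path from $S$ to $T$ with no inner node in $K$.

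Any other elementary path from $S$ to $T$ is divided into two such paths from $S$ to $T$ by that inner node of $K$ which is treated last in (iii). By induction, it is formed when this node is the pivot. Hence the algorithm is valid for $(S,T)$.

Stage (i) has one step for each triangle not contained in $S$. Apart from $E(A)$, stages (ii) and (iii) consist of the operations $\langle s\,s'\,t\rangle$ with $s,s'\in S$ and $t\in T$, once each. Therefore

$$C_n(S,T)\le\tfrac13\left[(n)_3-(\sigma)_3+(\alpha)_3\right]+\#\{(s,s',t)\in S\times S\times T:\ s,s',t\text{ distinct}\}. \tag{3.5}$$

*Theorem 6. Let $\emptyset\ne S\subseteq T$, and suppose that $\sigma\ge2$ or $T=N$. Then*

$$C_n(S,T)=\tfrac13\left[(n)_3-(\sigma)_3\right]+\sigma(\sigma-1)(\theta-2).$$

*Proof:* The upper bound is (3.5), and the case $\sigma=1$ is Theorem 5. Let $\sigma\ge2$ and $m=|V|$. We classify the steps of a valid algorithm by the number of their nodes in $S$.

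By (3.4), at least $\frac13(m)_3-h$ steps have no node in $S$.

Choose a cyclic permutation $\pi$ of $S$, and apply Theorem 4(b) to each pair $(s,\pi s)$. These pairs have different sources and different targets, so no step is counted twice. Thus at least $\sigma[(m)_2+h]$ steps have exactly one node in $S$.

By Theorem 1, the $(\sigma)_2m$ operations $\langle s\,v\,s'\rangle$ and the $(\sigma)_2(\theta-2)$ operations $\langle s\,s'\,t\rangle$ all occur. They have at least two nodes in $S$.

The theorem follows on adding these numbers, since $\frac13(m)_3+\sigma(m)_2+(\sigma)_2m=\frac13[(n)_3-(\sigma)_3]$. ■

For $S=N$ this is the value $(n)_3$ of [1]. At the other end, two rows cost only $2(n-2)$ steps more than one.

*Theorem 7. Let $S\times T$ contain a pair of distinct nodes, and suppose without loss of generality that $\sigma\le\theta$. Then*

$$C_n(S,T)=\tfrac13\left(n^3-\sigma^3+\alpha^3\right)+\sigma^2\theta+O(n^2),$$

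*where the implied constant is absolute.*

*Proof:* The upper bound is (3.5). For the lower bound, fix distinct $s_0\in S$ and $t_0\in T$, and now take $V=N-\{s_0,t_0\}$. For a triangle $\delta$ in $V$, let $r(\delta)$ be the number of its turns which occur in a given valid algorithm. At least $\sum r(\delta)$ steps lie within $V$, and Theorem 4(b) supplies at least $h$ others. The complexity is therefore at least

$$\sum_\delta\max(1,r(\delta)). \tag{3.6}$$

All nodes below are taken from $V$, which changes each total by $O(n^2)$. Put $B=T-S$ and $\beta=|B|$, so that $|S\cup T|=\sigma+\beta=\theta+\alpha$. Call a triangle *mixed* if it is contained in $S\cup T$, but neither in $A$ nor in $B$. The triangles which are not mixed contribute to (3.6) at least

$$\tfrac13\left[n^3-(\sigma+\beta)^3+\alpha^3+\beta^3\right]-O(n^2). \tag{3.7}$$

We now find two disjoint families of operations which occur and are turns of mixed triangles. The first consists of all $\langle s\,k\,t\rangle$ with $s\in S$, $k\in S\cup T$ and $t\in T$. It has $\sigma\theta(\sigma+\beta)-O(n^2)$ members.

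For the second, fix $b\in B$ and $a\in A$. Choose greedily at least $\sigma-4$ pairs $(s,t)$ with $s\in S-\{a\}$, $t\in T-\{b\}$ and $s\ne t$, no two having the same $s$ or the same $t$. Each path $(s,b,a,t)$ is elementary and must be formed, so $\langle s\,b\,a\rangle$ or $\langle b\,a\,t\rangle$ occurs. Neither belongs to the first family, because $a\notin T$ and $b\notin S$. The two forms are distinguished by whether their first node is in $S$, and each determines $a$, $b$ and the chosen pair. We thus obtain $\alpha\beta\sigma-O(n^2)$ further operations.

The mixed triangles therefore contribute at least

$$\sigma\theta(\sigma+\beta)+\alpha\beta\sigma-O(n^2)=\sigma^2\theta+\sigma\beta(\sigma+\beta)-O(n^2).$$

Adding (3.7) completes the proof. ■

3.6. *Programs with additional storage.* The bounds do not depend on working within one array. By a *path program* we mean a straight-line program in which each variable is labelled by an ordered pair of nodes, the input $d_{ij}$ having label $(i,j)$. An instruction either takes the minimum of two variables with the same label and keeps that label, or adds variables labelled $(i,k)$ and $(k,j)$ and labels the sum $(i,j)$.

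Replace each addition by $\langle i\,k\,j\rangle$, and discard the minima. By induction, $y_{ij}$ is at all times at most every variable labelled $(i,j)$ computed so far. It is also never less than $d^\infty_{ij}$. Hence we have

*Theorem 8. Suppose that a path program computes $d^\infty_{st}$ in a variable labelled $(s,t)$, for all $s\in S$, $t\in T$ and all distance matrices on $G$. Then it has at least $C_G(S,T)$ additions, however many minima and variables it uses.*

General $(\min,+)$-circuits (see [12]) may also add the spans of paths which do not meet end to end. Nothing is claimed here about such circuits, or about methods which choose their operations after inspecting the spans.

## 4. *One Source in Specially Structured Networks*

4.1. *A general lower bound and the networks attaining it.* A network is *chordal* if it has no chordless cycle of length at least 4. Equivalently [13], its nodes can be numbered so that the higher neighbours of each node are mutually adjacent.

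Suppose that $H=G-s$ is chordal, and number its node set $V$ in this way. Then the ends of every valley in $H$ are adjacent: by induction, both are higher neighbours of its largest inner node. Consequently the proof of Theorem 2 uses only those steps $\langle i\,k\,j\rangle$ of $E(V)$ whose nodes are mutually adjacent, one for each triangle of $H$. It uses only those steps $\langle s\,k\,j\rangle$ of $R(s,V)$ for which $kj$ is an arc. Omitting all other steps, we obtain

$$C_G(s,N)\le\Delta(G-s)+e(G-s)\qquad\text{if }G-s\text{ is chordal}. \tag{4.1}$$

*Theorem 9. If $s$ is adjacent to every other node of $G$, then $C_G(s,N)\ge\Delta(G)$. Equality holds if and only if $G$ is chordal.*

*Proof:* Let $H=G-s$. The triangles through $s$ correspond to the arcs of $H$, so $\Delta(G)=\Delta(H)+e(H)$. The lower bound follows from (3.4) and Theorem 4(a). For chordal $G$ it is attained, by (4.1).

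If $G$ is not chordal, take a chordless cycle of length at least 4 and give it a direction. The cycle cannot pass through $s$. If one of its turns occurs in a valid algorithm, that step is counted neither in (3.4) nor in Theorem 4(a). Otherwise all its turns are free, and the inequality of Theorem 4(a) is strict. ■

4.2. *An arbitrary source.* A source which is not adjacent to all other nodes can be treated by contraction.

*Theorem 10. Let $W$ be a set of nodes which contains $s$ and induces a connected subnetwork. Suppose that every node outside $W$ has a neighbour in $W$. Then*

$$C_G(s,N)\ge\Delta(G-W)+e(G-W).$$

*Proof:* Let $G'$ consist of $G-W$ and a node $s$ joined to all its nodes. Given $\tau$ valid for $(s,N)$ on $G$, obtain $\tau'$ by writing $s$ for every node of $W$. Steps in which two nodes now coincide are regarded as idle. By Theorems 1 and 9, it suffices to show that $\tau'$ forms every elementary path $(s,v_1,\dots,v_r)$ of $G'$.

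By the assumptions on $W$, there is an elementary path $p=(u_0,\dots,u_l,v_1,\dots,v_r)$ in $G$ with $u_0=s$ and all $u_i\in W$. For a subpath $q$ of $p$ ending at some $v_j$, let $q'$ be obtained by replacing its nodes in $W$, if any, by a single $s$. We show by induction on $z$ that, if $\tau$ forms $q$ at step $z$, then $\tau'$ forms $q'$ at or before step $z$.

This is clear for $z=0$. If the pivot of step $z$ is in $W$, then the second part of $q$ was formed earlier and has the same image as $q$. If the pivot is some $v_i$, then the images of both parts have been formed earlier, and step $z$ of $\tau'$ joins them. Since $\tau$ forms $p$, the theorem follows. ■

4.3. *Tree-structured and cascade networks.* Let $\tilde G$ be a connected chordal graph. Replace each of its nodes by a *block* of mutually adjacent nodes, and join two blocks completely when they are adjacent in $\tilde G$. The tree-structured, cascade and star networks of [1] all arise in this way.

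*Theorem 11. Let $G$ be such a network, with at least $\nu\ge3$ nodes in every block. Then, for every source $s$,*

$$\left(1-\frac3\nu\right)\Delta(G)\le C_G(s,N)\le\left(1+\frac3{\nu-2}\right)\Delta(G).$$

*Proof:* Order the nodes of $\tilde G$ as in §4.1, and number $G$ block by block. This shows that $G$, and hence $G-s$, is chordal. Every arc lies on at least $\nu-2$ triangles, so $e(G)\le3\Delta(G)/(\nu-2)$. The upper bound now follows from (4.1).

For the lower bound, let $W$ consist of one node from each block, including $s$. It satisfies the assumptions of Theorem 10. The number $\Delta(G-W)$ does not depend on which node is removed from each block. If these nodes are chosen uniformly at random, a given triangle meets them with probability at most $3/\nu$. Hence $\Delta(G-W)\ge(1-3/\nu)\Delta(G)$. ■

Elimination is thus asymptotically optimal on these networks as the smallest block grows, uniformly in the number of blocks.

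A cascade network has blocks $A_1,X_1,A_2,\dots,X_{q-1},A_q$. Two nodes are adjacent when they lie in a common set $X_{i-1}\cup A_i\cup X_i$, where $X_0=X_q=\emptyset$. If $q\ge2$, all $A_i$ have size $a$, and $X_1,\dots,X_{q-1}$ have size $x$, then for large $a$ and $x$ the leading term of the complexity of one row is

$$\tfrac13\left[2(a+x)^3+(q-2)(a+2x)^3-(q-1)x^3\right]. \tag{4.2}$$

This is linear in $q$, whereas the optimum for all rows, given by (4.4) of [1], is quadratic in $q$.

4.4. *Star networks.* A star network has blocks $A_0,A_1,\dots,A_q$, of sizes $a_0,a_1,\dots,a_q$. Two nodes are adjacent when they lie in a common set $A_0\cup A_i$. The network is chordal, and a source $s\in A_0$ is adjacent to every other node. For such a source and arbitrary block sizes, Theorem 9 gives the exact value

$$C_G(s,N)=\frac13\left[\sum_{i=1}^q(a_0+a_i)_3-(q-1)(a_0)_3\right]. \tag{4.3}$$

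It is attained by the algorithm of §4.1 when the nodes of $A_0$ are numbered last.
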